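# Logarithmic Bounds on the Width of a Sigmoid Network for Alternating Samples

Claude

*Autonomous unpublished manuscript*

*Keywords:* Feed Forward Neural Network, Sigmoid Networks, Hidden Layer Width, Sign Changes, Rational Functions

**ABSTRACT**

Pinto and Gopalan propose to confine the width of a shallow sigmoid network to a range computed from the size of the sample. We test how far the lower end of such a range can be raised, using $r$ points on a line with alternating labels. Threshold, ReLU, arctangent and Gaussian sigmoid units all need width proportional to $r$ on every such sample. We show that the standard sigmoid does not. A network with $m$ hidden units can alternate $(2/\pi-o(1))\,m\ln m$ times, so width $(\pi/2+o(1))\,r/\ln r$ reproduces the labels of a suitable sample exactly. The construction uses no hidden thresholds. Among such networks the constant is optimal, provided the output and the ratios of the input weights are at most $e^{\sqrt m}$. If the output must stay in $[0,1]$, order $m\ln\ln m$ alternations are still possible. In that case networks without hidden thresholds and with polynomial weight ratios have at most $m(\ln m)^{2/3+o(1)}$ alternations.

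## 1. INTRODUCTION

A single hidden layer of sigmoid units approximates every continuous function on a compact set [2], but this does not say how many units a given sample needs. Pinto and Gopalan [1] derive a range $l_m<m<L_m$ for the width from bounds on the VC Dimension, and they apply it to individual labelled datasets. Their lower end comes from [3]. For $r$ points with a fixed number of attributes it has order $r^{1/4}$.

The natural way to raise it is to place the points on a line and alternate the labels, so that the output must cross $1/2$ at least $r-1$ times. Each hidden unit is monotone and has three parameters, so one expects the width to be linear in $r$.

In this paper we show that this expectation fails for the standard sigmoid by a factor of order $\ln r$. We determine the factor asymptotically for a class of networks that contains the construction. We also show that the normalization of [1], where outputs lie in $[0,1]$, changes its order in that class.

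### 1.1 Literature Review

Baum [6] used alternating labels to bound the width of threshold networks from below. Sontag [4] showed that sigmoids double the number of points on a line that can be classified, to about $2m$. He also showed that some samples need a number of parameters linear in their size [5]. For the Gaussian sigmoid about $2m$ alternations is the maximum, by a lemma of Kalai, Moitra and Valiant [7]. Telgarsky [8] counted oscillations to separate deep from shallow piecewise polynomial networks.

For the standard sigmoid, Khovanskii's theory [9] bounds the number of sign changes by $2^{O(m^2)}$. That theory underlies the VC bound of Karpinski and Macintyre [3] and the topological bounds of Bianchini and Scarselli [10]. Lezeau and Lotz [11] study decision boundaries when the input weights are rational. All published single hidden layer constructions that we know of have $O(m)$ sign changes.

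Several classical ideas are used below. That the nearest pole governs oscillation goes back to Pólya [12]. Estimating rational functions by Blaschke products is standard [13]. Aligning the phases $\ell^{it}$ is the method of Bohr and Landau for large values of $\zeta(1+it)$ [14, Chapter VIII], and we do it with the Fejér products of Bohr and Jessen.

### 1.2 Overview of the paper

Section 2 defines the networks and rewrites them as sums of dilates of one rational function. It then gives two constructions, two converse theorems and the resulting bounds on the width. Section 3 compares other activation functions and passes to several attributes. Section 4 discusses the consequences and limitations, and Section 5 concludes.

## 2. METHOD

### 2.1 Background

Let $\sigma(z)=1/(1+e^{-z})$. A network of width $m$ with one input is a function

$$f(x)=c_0+\sum_{j=1}^m c_j\,\sigma(w_jx+b_j),\qquad w_j\neq0. \tag{1}$$

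It is *centred* if all $b_j=0$. Its *spread* is $\max_j|w_j|/\min_j|w_j|$, and its *range* is $\sup_{x\in\mathbb R}|f(x)|$. The output weights $c_j$ are never restricted.

Fix $0<\varepsilon<1/2$. Following [1], $f$ *$\varepsilon$-identifies the alternating state* on $x_1<\dots<x_r$ if the values $f(x_i)$ lie alternately in $[0,\varepsilon)$ and $(1-\varepsilon,1]$. It identifies the state *exactly* if they are alternately $0$ and $1$.

Throughout, $\ell$ denotes an odd positive integer and $T_D$ is the Chebyshev polynomial of degree $D$.

### 2.2 Rational Function based Approach

Since $\tanh(z/2)=2\sigma(z)-1$, the centred networks are the functions $f=f(0)+g$ with

$$g(x)=\sum_{j=1}^m a_j\tanh\frac{\pi x}{2h_j},\qquad h_j>0 .$$

The expansion $\tanh(\pi y/2)=\frac4\pi\sum_\ell y/(y^2+\ell^2)$ gives

$$g(x)=\sum_\ell\frac1\ell\,R\Big(\frac x\ell\Big),\qquad R(x)=\frac4\pi\sum_{j=1}^m\frac{a_jh_jx}{x^2+h_j^2}. \tag{2}$$

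The function $R$ has fewer than $m$ positive zeros, but (2) contains infinitely many copies of it. We will make the $\ell$-th copy dominate near $x=\ell$, where it shows about $m/\ell$ sign changes.

**Result 2.1**

*i. If a function $\Psi$ satisfies $|\Psi(x)|\le A\min(x,1/x)$ for $x>0$, then $\sum_\ell\ell^{-1}|\Psi(x/\ell)|\le3A$ for $x>0$.*

*ii. Let $P$ be a real sine polynomial of degree at most $m$, and let $0<\tau\le1$. There is a function $\Pi$ with $e^{-2\tau}\le\Pi\le1$ such that $R(x)=P(2\arctan x)\,\Pi(x)$ has the form in (2), with $1/h_j=1+\tau j/m^2$.*

**Proof:**

For (i), the terms with $\ell\le x$ contribute at most $A$. The others contribute at most $Ax\sum_{\ell>x}\ell^{-2}\le2A$.

For (ii), put $\vartheta=2\arctan x$. Then $\sin\vartheta=2x/(1+x^2)$ and $\cos\vartheta=(1-x^2)/(1+x^2)$. Hence $P(\vartheta)=xQ(x^2)/(1+x^2)^m$ for a polynomial $Q$ of degree less than $m$. Take

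$$\Pi(x)=\prod_{j=1}^m\frac{1+x^2}{1+x^2/h_j^2}.$$

Then $1\ge\Pi\ge\prod_jh_j^2\ge e^{-2\tau}$. The $h_j$ are distinct, so partial fractions in $x^2$ give the form in (2). ∎

We will also use

$$|\sin(2k\arctan x)|\le2k\min(x,1/x)\qquad(x>0,\ k=1,2,\dots), \tag{3}$$

which follows from $|\sin k\vartheta|\le k|\sin\vartheta|$.

### 2.3 Structuring the Hidden Layer

**Theorem 2.2**

*For every $\eta>0$ there is $C$ such that, for all large $m$, some centred network of width $m$ identifies the alternating state exactly on at least*

$$(2/\pi-\eta)\,m\ln m$$

*points. Its input weights are $m^2+1,\dots,m^2+m$ and its range is at most $m^C$.*

**Proof:**

It suffices to take $\eta<1/4$ and obtain the constant $2/\pi-3\eta$. Fix an integer $p\ge2$ with $(1-\eta/2)^{2p}\le1/200$, and put

$$K=\lceil m^{1-\eta}\rceil,\qquad D=2K\lceil\ln m\rceil,\qquad N=m-pD=(1-o(1))m .$$

*The rational function.* Since $D$ is even, $T_D(i/K)=T_D(-i/K)$ is real. Its modulus is $\cosh(D\operatorname{arsinh}(1/K))$, which tends to infinity. Therefore

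$$E(s)=\frac{1-T_D(s)/T_D(i/K)}{1+K^2s^2}$$

is a real polynomial of degree $D-2$, and $E(s)=(1+o(1))/(1+K^2s^2)$ uniformly on $[-1,1]$.

Apply Result 2.1(ii) with $\tau=1$ and $P(\vartheta)=E(\cos\vartheta)^p\sin N\vartheta$. For large $m$ this gives

$$R(x)=\chi(x)\,\psi(x)\sin(2N\arctan x),\qquad \psi(x)=\Big[1+K^2\Big(\frac{1-x^2}{1+x^2}\Big)^2\Big]^{-p}, \tag{4}$$

where $1/10\le\chi\le2$. Define $g$ by (2). By (3) and Result 2.1(i), $|g|\le12m$.

*One copy dominates.* Let $m^\eta\le\ell\le m^{1-2\eta}$ and $|x-\ell|\le1-\eta$, and put $\Theta=\ell^{-1}(\ell/K)^{2p}$. All estimates below are uniform in these $\ell$ and $x$. For $k>0$ we have

$$\frac{|x-k|}{\max(x,k)}\le\frac{|x^2-k^2|}{x^2+k^2}\le\frac{|x-k|}{\min(x,k)}. \tag{5}$$

Both $\ell$ and $K/\ell$ tend to infinity, so the right inequality gives

$$\ell^{-1}\psi(x/\ell)\ge\ell^{-1}\big((1-\eta/2)K/\ell\big)^{-2p}\ge200\,\Theta . \tag{6}$$

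For odd $k\ne\ell$ put $d=|x-k|$. The left inequality gives

$$\psi(x/k)\le(\ell/K)^{2p}\Big(\frac{\ell+1+d}{\ell d}\Big)^{2p}.$$

If $d\le\sqrt\ell$, the last factor is $(1+o(1))d^{-2p}$ and $k=(1+o(1))\ell$. On each side of $x$ the values of $d$ are at least $1,3,5,\dots$. These terms therefore contribute at most $(\pi^2/2+o(1))\Theta\le5\Theta$ to (2) in modulus.

If $d>\sqrt\ell$, the last factor is at most $(4/\ell)^p$. By (3), these terms contribute at most

$$2(\ell/K)^{2p}(4/\ell)^p\sum_{k\ge1}\frac1k\min\Big(1,\frac{2Nx}k\Big)=O(\ell^{1-p}\ln m)\,\Theta=o(\Theta).$$

Now suppose that $\sin(2N\arctan(x/\ell))=\pm1$. By (4) and (6), the $\ell$-th term of (2) has that sign and has modulus at least $20\Theta$. Hence $\pm g(x)\ge\Theta\ge m^{-2p}$.

*Counting.* Across the window $|x-\ell|\le1-\eta$, the phase $2N\arctan(x/\ell)$ increases by $(2-2\eta+o(1))m/\ell$, which tends to infinity. So the window contains $(2-2\eta+o(1))m/(\pi\ell)$ such points, with alternating signs. After discarding at most one point per window, the signs also alternate between windows.

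The sum of $1/\ell$ over our odd $\ell$ is $\frac12(1-3\eta)\ln m+O(1)$. Since $g$ is odd, reflection doubles the number of points. The total is

$$\Big(\frac2\pi(1-\eta)(1-3\eta)+o(1)\Big)m\ln m\ \ge\ \Big(\frac2\pi-3\eta\Big)m\ln m+1 .$$

At these points $f=\frac12+m^{2p}g$ is alternately below $0$ and above $1$. In each gap between them we can therefore choose a point where $f$ equals $0$ or $1$, as required. Rescaling $x$ gives the stated input weights. ∎

This network leaves $[0,1]$ between sample points. To avoid that, we make many copies of $R$ oscillate in phase.

**Theorem 2.3**

*There is $c=c(\varepsilon)>0$ such that, for all large $m$, some centred network $f:\mathbb R\to[0,1]$ of width $m$ and spread at most $2$ $\varepsilon$-identifies the alternating state on a geometric progression with at least $c\,m\ln\ln m$ terms.*

**Proof:**

Fix a smooth $\phi\ge0$ supported in $[0,1]$ with integral $2$, and put $\psi(u)=\phi(u/W)/W$. The total variation of $\psi$ is $O(1/W)$. Also $\sum_{\ell\le e^v}1/\ell=\frac12\max(v,0)+O(1)$. Partial summation gives

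$$A(u):=\sum_\ell\frac{\psi(u-\ln\ell)}\ell=\frac12\int_{-\infty}^u\psi+O(1/W).$$

Fix $W=W(\varepsilon)$ so that $A\le1+\varepsilon/4$ everywhere and $A(u)\ge1-\varepsilon/4$ for $u\ge W$. From now on constants may depend on $\varepsilon$. Put

$$t_0=\frac{m}{2\cosh W},\qquad L=\lfloor(\ln m)^{1/4}\rfloor .$$

*Choice of the frequency.* Let $Q=L^2$, and let $F(\theta)=\sum_{|k|<Q}(1-|k|/Q)e^{ik\theta}\ge0$ be the Fejér kernel. With $q$ running over the primes up to $L$, put

$$V(t)=\prod_qF(t\ln q),\qquad U(t)=\sum_q\big(1-\cos(t\ln q)\big).$$

By unique factorization, the constant term of $V$ is $1$, and that of $UV$ is at most $L/Q=1/L$. Every other frequency is the logarithm of a ratio of two distinct positive integers not exceeding $L^{QL}$, so it has modulus at least $L^{-QL}$. In each of the two functions, the moduli of the coefficients sum to at most $2LQ^L$.

Since $LQ^LL^{QL}=m^{o(1)}$, the means of $V$ and $UV$ over $[t_0/2,t_0]$ differ from their constant terms by at most $m^{-1+o(1)}$. Hence $U(t)\le2/L$ for some $t$ in this interval. For this $t$ we have $|q^{it}-1|\le2/\sqrt L$ for each $q$, and so

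$$|\ell^{it}-1|\le\frac{2\log_2L}{\sqrt L}=o(1)\qquad(\ell\le L). \tag{7}$$

*The network.* Let $\Psi(x)=\psi(\ln x)\cos(t\ln x)$, and expand it in a sine series in $\vartheta=2\arctan x\in(0,\pi)$. On its support, $u=\ln x$ satisfies $du/d\vartheta=\cosh u\le\cosh W$. For $k>m$, the phases $k\vartheta\pm tu$ therefore have first derivative at least $k/2$ and higher derivatives $O(k)$. Four integrations by parts show that the $k$-th coefficient is $O(k^{-4})$.

Apply Result 2.1(ii) to the partial sum of degree $m$, with $\tau=m^{-2}$. By (3), we get $|R(x)-\Psi(x)|=O(m^{-2})\min(x,1/x)$. By Result 2.1(i),

$$g(e^u)=\sum_\ell\frac{\psi(u-\ln\ell)}\ell\cos(tu-t\ln\ell)+O(m^{-2}).$$

For large $m$ this gives $|g|\le1+\varepsilon/2$ everywhere.

At a point $u=k\pi/t\in[W,\ln L]$ with $k$ an integer, only terms with $\ell\le L$ occur. So (7) gives $(-1)^kg(e^u)\ge1-\varepsilon/2$. There are $\Omega(m\ln\ln m)$ such points, and $f=\frac12+g/(2+\varepsilon)$ has the required properties. ∎

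### 2.4 Limiting the Number of Alternations

Let $f$ be a centred network of width $m$, spread at most $\Lambda$ and range at most $B$, where $B\ge1$. Its odd part $g$ satisfies $|g|\le B$. Rescale $x$ so that $1\le h_j\le\Lambda$, and define

$$S(y)=R(y)/y,\qquad M=\max_{\mathbb R}|S|,\qquad H=\ln(3mB\Lambda),$$

$$\kappa(v)=\sum_j\operatorname{sech}(v-\ln h_j),\qquad \kappa_L(u)=\max_{u-\ln L\le v\le u+1}\kappa(v)\quad(L\ge1).$$

We have $|\kappa'|\le\kappa\le m$. Bounding $\kappa_L$ by the sum of the maxima of the individual terms, and using $\int\operatorname{sech}=\pi$, we obtain

$$\kappa_L(u')\le e^{|u-u'|}\kappa_L(u),\qquad\int_{\mathbb R}\kappa_L\le m(\ln L+1+\pi). \tag{8}$$

**Result 2.4**

*i. If $y=\pm e^{v+i\beta}$ and $|\beta|<\pi/2$, then $|S(y)|\le Me^{\kappa(v)\tan|\beta|}$. If $|y|\ge2m\Lambda$, then $|S(y)|\le12M(m\Lambda/|y|)^2$.*

*ii. $M\le48mB$, and $|g(x)|\le2M|x|$ for real $x$.*

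*iii. If $z=e^{u+i\theta}$, $\alpha>0$ and $\beta=|\theta|+\alpha\le\pi/4$, then*

$$|f(z)-f(+\infty)|\le8M\big(m\Lambda+\alpha^{-1}|z|\,e^{\kappa_{m/\alpha}(u)\tan\beta}\big).$$

*iv. If $f$ $\varepsilon$-identifies the alternating state, then all but at most two of the nonnegative sample points lie in $[e^{-CH},e^{CH}]$, where $C=C(\varepsilon)$.*

**Proof:**

(i) Multiplying $S$ by $\prod_j(y-ih_j)/(y+ih_j)$ removes its poles in the upper half plane. The maximum principle gives

$$|S(y)|\le M\prod_j\frac{|y+ih_j|}{|y-ih_j|}\qquad(\operatorname{Im}y\ge0). \tag{9}$$

The lower half plane is symmetric. At the points in (i), the logarithm of the $j$-th factor is

$$\operatorname{artanh}\big(\sin|\beta|\operatorname{sech}(v-\ln h_j)\big)\le\tan|\beta|\operatorname{sech}(v-\ln h_j),$$

by convexity of $\operatorname{artanh}$ and the bound $\operatorname{artanh}(\sin|\beta|)\le\tan|\beta|$. This proves the first claim.

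If $|y|=2m\Lambda$, or if $0\le\operatorname{Im}y\le1/(2m)$, the product in (9) is at most $((2m+1)/(2m-1))^m\le3$. The second claim follows from the maximum principle for $y^2S(y)$ on $|y|\ge2m\Lambda$.

(ii) The bound $3M$ in the strip and Cauchy's estimate give $|S'|\le6mM$ on $\mathbb R$. Since $S$ is even, there is $x\ge1/(12m)$ with $|S(x)|\ge M/2$. By (2), $g(x)=x\sum_\ell\ell^{-2}S(x/\ell)$, and $\sum_{\ell\ge3}\ell^{-2}<1/4$. Hence $B\ge xM/4\ge M/(48m)$. The same series gives the bound on $|g|$.

(iii) Put $\Phi(y)=1/(1+e^{\pi iz/y})$. Its singularities are $0$ and the points $\pm z/\ell$. The residue of $S$ at $ih_j$ due to the $j$-th term is $2a_j/(\pi i)$. Hence

$$f(+\infty)-f(z)=\frac12\oint S(y)\Phi(y)\,dy, \tag{10}$$

where the contour surrounds the points $ih_j$ and no other singularity.

If $|y|\ge2|z|$, then $\operatorname{Re}e^{\pi iz/y}\ge0$, so $|\Phi(y)|\le1$. In the sector $\beta\le\arg y\le\pi-\beta$,

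$$\operatorname{Re}\frac{\pi iz}y=\frac{\pi|z|}{|y|}\sin(\arg y-\theta)\ge\frac{2\alpha|z|}{|y|}.$$

So $|\Phi(y)|\le(2/\alpha)e^{-2\alpha|z|/|y|}$ on the part of the sector where $|y|\le2|z|$.

We may therefore integrate over the boundary of the union of this sector and $\{\operatorname{Im}y>0,\ |y|>2|z|\}$. By (i), the real part of this boundary contributes at most $\int_{\mathbb R}|S|\le16m\Lambda M$ to the integral.

The rest consists of two segments and two arcs, of total length at most $8|z|$. Where $|y|\le\alpha|z|/m$, we have $|S\Phi|\le(2M/\alpha)e^{m-2m}$. Elsewhere on them, $|S\Phi|\le(2M/\alpha)e^{\kappa_{m/\alpha}(u)\tan\beta}$. This proves (iii).

(iv) For real $z=x>0$, use (10) on the boundary of $\{\pi/4<\arg y<3\pi/4,\ |y|<2\Lambda\}$. There $|S|\le3^mM$ by (i) and (9), and $\operatorname{Re}(\pi ix/y)\ge x/\Lambda$. So

$$|f(x)-f(+\infty)|\le\frac{4\Lambda\,3^mM}{e^{x/\Lambda}-1}.$$

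Put $\gamma=1/2-\varepsilon$. By this bound and (ii), for large enough $C$ the network is within $\gamma$ of $f(+\infty)$ on $[e^{CH},\infty)$, and within $\gamma$ of $f(0)$ on $[0,e^{-CH}]$. Values at consecutive sample points differ by more than $2\gamma$. So each of the two intervals contains at most one sample point. ∎

**Result 2.5**

*Let $0<\eta\le1/10$, and let $J$ be a real interval of length $\eta$. Let $F$ be holomorphic on a neighbourhood of the set of points within $\eta^2$ of $J$, and real on the real axis. Suppose that on this set*

$$\ln|F(u+i\theta)|\le k_0(|\theta|+\eta^3)+H_0,\qquad k_0\ge0,\ H_0\ge1 .$$

*If $F$ takes values of modulus at least $1$ with alternating signs at points $u_1<\dots<u_\nu$ of $J$, then*

$$\nu\le(1/\pi+O(\eta))\,\eta k_0+C_\eta H_0 .$$

**Proof:**

There is a zero between any two consecutive points. Jensen's formula on the disc of radius $\eta^2$ about $u_i$ therefore gives

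$$\sum_{j\ne i}\ln^+\frac{\eta^2}{|u_j-u_i|}\le k_0\eta^2(2/\pi+\eta)+H_0. \tag{11}$$

Put $A=\eta(1-\eta)\nu$, and let $1\le k\le A$. The $\nu-k$ differences $u_{i+k}-u_i$ sum to at most $k\eta$. The function $\ln^+(\eta^2/s)$ is convex and nonincreasing in $s$, so

$$\sum_i\ln^+\frac{\eta^2}{u_{i+k}-u_i}\ge(\nu-k)\ln^+\frac{\eta(\nu-k)}k\ge(1-\eta)\nu\ln\frac Ak .$$

Comparison with an integral gives $\sum_{k\le A}\ln(A/k)\ge(1-\eta)A-O_\eta(1)$. Hence the average over $i$ of the left side of (11) is at least $2(1-\eta)^3\eta\nu-O_\eta(1)$. The claim follows. ∎

**Theorem 2.6**

*For every $\eta>0$ there is $C=C(\eta,\varepsilon)$ with the following property. If a centred network of width $m$, spread at most $\Lambda$ and range at most $B$ (with $B\ge1$) $\varepsilon$-identifies the alternating state on $r$ points, then*

$$r\le(2/\pi+\eta)\,m\ln m+C\big(m+\ln^2(B\Lambda)\big).$$

**Proof:**

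It suffices to take $\eta\le1/10$ and obtain the constant $2/\pi+O(\eta)$. Put

$$F(u)=\frac{f(e^u)-1/2}{1/2-\varepsilon},\qquad \alpha=\eta^3,\qquad L=m/\alpha .$$

By Result 2.4(iv), the logarithms of all but two nonnegative sample points lie in $O_{\eta,\varepsilon}(H)$ consecutive intervals $J$ of length $\eta$, on which $|u|=O_\varepsilon(H)$. By Result 2.4(ii), (iii) and (8), Result 2.5 applies to each $J$ with

$$k_0=(1+O(\eta))\min_J\kappa_L,\qquad H_0=O_{\eta,\varepsilon}(H).$$

Summing over $J$ and using (8), the number of nonnegative sample points is at most

$$(1/\pi+O(\eta))\int_{\mathbb R}\kappa_L+O_{\eta,\varepsilon}(H^2)\le(1/\pi+O(\eta))\,m\ln m+O_{\eta,\varepsilon}(m+H^2).$$

The same bound for $f(-x)$ counts the negative points. Finally, $H^2=O(m+\ln^2(B\Lambda))$. ∎

For outputs in $[0,1]$ we use two published estimates.

* **Van der Corput** [14, Lemma 4.8]. If $\varphi'$ is monotone and $|\varphi'|\le1/2$ on $[a,b]$, then $\sum_{a<k\le b}e^{2\pi i\varphi(k)}=\int_a^be^{2\pi i\varphi(s)}ds+O(1)$.
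* **Vinogradov and Korobov**, in Ford's form [15, Theorem 2]. There is an absolute $c>0$ such that, for integers $2\le N\le|t|$ and $N<N'\le2N$,

$$\sum_{N<k\le N'}(k+\tfrac12)^{-it}=O\big(N\exp(-c\ln^3N/\ln^2|t|)\big).$$

**Theorem 2.7**

*Fix $A>0$. If a centred network $f:\mathbb R\to[0,1]$ of width $m$ and spread at most $m^A$ $\varepsilon$-identifies the alternating state on $r$ points, then, as $m\to\infty$,*

$$r=O_{A,\varepsilon}\big(m(\ln m)^{2/3}(\ln\ln m)^{1/3}\big).$$

**Proof:**

Here $B=1$ and $H=O(\ln m)$. By Result 2.4(iv) and symmetry, it suffices to count the positive sample points whose logarithms lie in an interval $I$ of length $O(\ln m)$ centred at $0$.

*Size of the rational function.* Put $\rho(u)=R(e^u)$. Möbius inversion of (2) gives $R(x)=\sum_\ell\mu(\ell)\ell^{-1}g(x/\ell)$. By Result 2.4(ii), $|g(x)|\le\min(1,96mx)$ for $x>0$. So $|R(x)|=O(\ln(2+mx))$.

By Result 2.4(i), $|\rho(u)|\le m^{O(1)}e^{-|u|}$ on the real axis. The same bound with an extra factor $e^m$ holds in the strip $|\operatorname{Im}u|\le\pi/4$. Using Plancherel's theorem on the edges of the strip, we obtain

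$$\|\rho\|_2=O(\ln^{3/2}m),\qquad\int|\hat\rho(t)|^2e^{\pi|t|/2}\,dt\le m^{O(1)}e^{2m}. \tag{12}$$

*Removing the distant copies.* Let $L$ be a power of two with $\ln L\sim C_1(\ln m)^{2/3}(\ln\ln m)^{1/3}$, where $C_1$ is a large constant. Write $g(e^u)=G(u)+\Delta(u)$, where

$$G(u)=\sum_{\ell\le L}\frac{\rho(u-\ln\ell)}\ell+\frac12\int_{-\infty}^{u-\ln L}\rho .$$

Then $\Delta'$ is the pointwise limit, as $L'\to\infty$ through powers of two, of the functions obtained from $\rho'$ by the Fourier multipliers

$$Z(t)=\sum_{L<\ell\le L'}\ell^{-1-it}-\frac12\int_L^{L'}y^{-1-it}\,dy .$$

Split $Z$ into dyadic blocks $(Y,2Y]$, write $\ell=2(k+\frac12)$, and use partial summation. A block with $Y\ge|t|$ contributes $O(1/Y)$ by van der Corput's estimate. In a block with $Y<|t|$, the integral is $O(1/Y)$ and the sum is $O(1/Y+\exp(-c\ln^3(Y/2)/\ln^2|t|))$.

Uniformly in $L'$, we therefore have $Z(t)=O(\ln^{-3}m)$ for $|t|\le2m$, and $Z(t)=O(\ln|t|)$ for $|t|>2m$. By (12), the frequencies $|t|>2m$ contribute $o(1)$ to the $L^2$ norm. Plancherel's theorem and Fatou's lemma give $\|\Delta'\|_2=O(m\ln^{-3/2}m)$. So $\Delta$ has variation $O(m)$ on $I$.

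*Counting.* Put $\gamma=1/2-\varepsilon$. Across the successive gaps between sample points, $g$ alternately rises and falls by more than $2\gamma$. In all but $O(m)$ gaps, $\Delta$ changes by at most $\gamma$. In each such gap, $G'$ somewhere has the corresponding sign and modulus at least $\gamma/|I|$. After discarding $O(m)$ further gaps these signs alternate.

For $u$ within distance $1$ of $I$ and $|\theta|\le1/4$, Result 2.4(i) and Cauchy's estimate on discs of radius $1/2$ give

$$\ln|G'(u+i\theta)|\le2\kappa_L(u)+O(\ln m).$$

Apply Result 2.5 to $|I|G'/\gamma$, with $\eta=1/10$, $k_0=0$ and $H_0=O(\min_J\kappa_L+\ln m)$. Summing over the intervals $J$ and using (8) gives $r=O(m\ln L+\ln^2m)$. ∎

These theorems can now be read as bounds on the width.

**Result 2.8**

*Consider the least width at which the alternating state on some sample of $r$ points is $\varepsilon$-identified, as $r\to\infty$.*

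*i. Over all networks (1), it is at most $(\pi/2+o(1))\,r/\ln r$.*

*ii. Over centred networks with spread and range at most $\exp(r^{1/3})$, it equals $(\pi/2+o(1))\,r/\ln r$.*

*iii. Over centred networks with values in $[0,1]$ and spread at most $r$, it is $O(r/\ln\ln r)$ and $\Omega\big(r/((\ln r)^{2/3}(\ln\ln r)^{1/3})\big)$.*

**Proof:**

Parts (i) and (ii) follow from Theorems 2.2 and 2.6, since $\eta$ is arbitrary and $\ln^2(B\Lambda)=o(r)$. In (iii), Theorem 2.6 gives $r\le m^2$ for large $r$, so the spread is at most $m^2$. Theorems 2.3 and 2.7 then apply. ∎

## 3. RESULTS

Table 1 compares these bounds with other hidden units.

**TABLE 1. LARGEST ALTERNATING SAMPLE ON A LINE AT WIDTH $m$**

| Hidden units | Number of points $r$ |
|---|---|
| Threshold | at most $m+1$ |
| ReLU | at most $m+2$ |
| Arctangent | at most $2m$ |
| Gaussian distribution function | at most $2m$ |
| Standard sigmoid, one common input weight | at most $m+1$ |
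| Standard sigmoid, centred, values in $[0,1]$, polynomial spread | between $\Omega(m\ln\ln m)$ and $m(\ln m)^{2/3+o(1)}$ |
| Standard sigmoid, centred, spread and range at most $e^{\sqrt m}$ | $(2/\pi+o(1))\,m\ln m$ |
| Standard sigmoid, unrestricted | at least $(2/\pi-o(1))\,m\ln m$ |

The first five rows are elementary or known. Alternation on $r$ points forces $r-1$ sign changes of $f-1/2$ and, for continuous units, $r-2$ sign changes of $f'$. A threshold network, and the derivative of a ReLU network, are step functions with at most $m$ jumps. For arctangent units, $f'$ is rational with numerator of degree at most $2m-2$. For Gaussian units we may perturb the variances to be distinct, and a nonzero combination of $m$ such densities has at most $2m-2$ zeros [7]. With a common input weight $w$, a sigmoid network is a rational function of $e^{wx}$ of degree at most $m$.

The logarithmic saving persists for samples in general position with any number of attributes.

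**Result 3.1**

*For every $n$, as $m\to\infty$, there are $r\ge(2/\pi-o(1))\,nm\ln m$ points on the moment curve $(s,s^2,\dots,s^n)$ whose alternating state is identified exactly by $m$ sigmoid units. A network whose first hidden layer consists of threshold units needs at least $(r-1)/n$ units in that layer.*

**Proof:**

Take $f$ from Theorem 2.2, with $r_0$ sample points in $(-X,X)$. The polynomial $T_n(s)$ is an affine function of $(s,\dots,s^n)$, so $f(XT_n(s))$ is computed on the curve by a network of width $m$. Each of the $n$ monotone branches of $T_n$ on $[-1,1]$ contributes $r_0$ points. Discarding at most one per branch preserves alternation.

The lower bound is Baum's argument [6]. Each threshold unit changes its value at most $n$ times along the ordered sample, and each of the $r-1$ consecutive pairs must be separated. ∎

## 4. DISCUSSION

The lower end $l_m$ of [1] has order $r^{1/4}$. For one attribute and the networks of Result 2.8(ii), the alternating state alone raises it to $(\pi/2-o(1))\,r/\ln r$. Theorem 2.2 shows that no bound depending only on the order of the labels along the line can be asymptotically larger. Indeed, the points in the last step of its proof can be chosen to produce any prescribed sequence of labels.

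Theorems 2.2 and 2.7 show that requiring outputs in $[0,1]$ on the whole line has a real cost. For centred networks of polynomial spread, it raises the width needed for the sample of Theorem 2.2 by a factor of at least $(\ln r)^{1/3-o(1)}$.

The work has three limitations. The converse theorems assume centred networks with bounded spread and range, and we do not prove an $O(m\ln m)$ bound for all networks (1). The constructions concern individual states on designed samples, so they give no lower bound on the VC Dimension. They are also asymptotic and place no bound on the output weights, so they say nothing about what backpropagation will find.

## 5. CONCLUSION

A hidden layer of $m$ standard sigmoids can change sign $(2/\pi-o(1))\,m\ln m$ times, whereas arctangent and Gaussian sigmoids allow fewer than $2m$ sign changes. The cause is the infinite row of poles of the standard sigmoid, which repeats one rational function at every odd scale. For centred networks of moderate spread and range, this determines the least width for an alternating sample, including its constant. It remains to determine the order for arbitrary hidden thresholds, and the exact order when the output stays in $[0,1]$.
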